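# Multivariate Representations of Bounded Marked Hawkes Processes: The Optimal Number of Components on an Arbitrary Mark Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Binning the marks of a Hawkes process gives a multivariate point process that is often modelled as a Hawkes process, although in general it is not one. Existing guarantees require small cells, whose number grows with the dimension of the mark space. We ask how many cells are needed when the mark space is arbitrary. We consider linear marked Hawkes processes, started empty, whose background intensity is bounded below, whose mean intensity is bounded above, and whose kernel is at most a fixed multiple of a probability density $g$ in time. For $0<\epsilon\le1$, every such process has a partition into at most $\exp(C/\epsilon)$ cells for which the binned process is within relative entropy $\epsilon$ per unit time of a subcritical multivariate Hawkes process. The constant $C$ depends only on the bounds. The order is optimal for every $g$: for small $\epsilon$, some such processes need $\exp(c/\epsilon)$ cells, whatever partition and linear Hawkes model are used. For pathwise $L^1$ approximation of the intensity, no number of cells suffices for the whole class.

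## 1 Introduction

In many applications of the Hawkes process [11], each event carries a mark, such as a magnitude, a location or a feature vector, that affects the number and the marks of its offspring. One way to avoid specifying this dependence is to partition the mark space into $K$ cells and fit a $K$-variate unmarked Hawkes process [2]. Davis, Kresin, Baeumer and Wang [6] call this a multivariate representation. For a compact mark space and continuous parameters, they show that its intensity approximates the marked intensity in $L^1$ along any fixed realisation.

Later work also relies on small cells. Baars, Laeven and Mandjes [1] prove, under regularity assumptions, that the cell-averaged process converges to the original one on compact Euclidean sets. Uda and Koyama [17] bound the errors in the first two moments of aggregated counts, for Lipschitz kernels, in terms of the cell size. The number of cells required by such arguments depends on the geometry of the mark space and the smoothness of the kernel, which is a serious restriction for high dimensional marks.

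A multivariate model, however, only ever sees the binned data. These data generally fail to be Hawkes because later events carry information about the discarded part of earlier marks, so that the effects of past events no longer add. This suggests a different question. *How many cells are needed before the binned process is itself nearly a Hawkes process, and can that number be bounded without reference to the mark space?* The answer also limits what a flexible model, such as a neural Hawkes process [14], can gain over the linear representation on the same binned data.

Two other literatures are relevant. The first concerns approximate lumpability of Markov chains, where relative entropy is an established criterion [9]. The second concerns regularity lemmas for graphs. The weak regularity lemma of Frieze and Kannan [7] uses exponentially many cells, and this is necessary [4]. Asking the vertices of a cell to have nearly equal degrees into other cells, which is the analogue of matching the component intensities pathwise, can require a tower of exponentials [8]. We borrow the energy increment of [7], in an entropy form as in [16], and the idea of forcing a partition level by level from [10]. The graph lower bounds do not settle our question. If all marks have the same productivity and decay, then one cell already gives an exact Hawkes process, however irregular the kernel is.

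### 1.1 Our contribution

Under the boundedness assumptions A1–A3 below, we show that the worst-case relative entropy rate between the best $K$-cell binning and the best linear Hawkes model has order exactly $1/\log K$. The upper bound needs no continuity, compactness or separability. It is attained by the cell averages of the parameters, and the resulting representation is subcritical. The lower bound holds for every decay density, including exponential and power law decay, and uses finite mark spaces. The same examples show that the $L^1$ criterion of [6] has no uniform rate. To our knowledge, no guarantee for the law of a binned Hawkes process that is uniform over mark spaces was previously available.

Section 2 fixes notation, Section 3 states the results with proof sketches, and Section 4 concludes. Complete proofs are in the appendices.

## 2 Marked Hawkes Processes and Binned Processes

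Let $(\mathcal M,\mu)$ be a standard Borel probability space. A marked Hawkes process $N$, with events $(t_\ell,M_\ell)$ listed in order and none before time $0$, has conditional intensity

$$\lambda(t,y)=b(y)+\sum_{\ell:t_\ell<t}h(t-t_\ell,M_\ell,y) \tag{1}$$

with respect to $dt\,d\mu(y)$, where $b$ and $h$ are measurable. Equivalently [12], immigrants arrive as a Poisson process of intensity $b$, and an event with mark $x$ has a Poisson process of children with intensity $h(s,x,y)$ at lag $s$ and mark $y$. An immigrant and its descendants form a cluster.

Fix $B\ge1$ and a probability density $g$ on $(0,\infty)$, extended by zero. The class $\mathcal C(B,g)$ consists of all such processes, on all mark spaces, that satisfy

- **A1.** $b(y)\ge 1/B$,
- **A2.** $0\le h(s,x,y)\le Bg(s)$,
- **A3.** $\mathbb E\lambda(t,y)\le B$,

for all values of the arguments. If $b$ is bounded and A2 holds, then A3 holds with a larger $B$ whenever the mean cluster size is finite. The stationary processes of [6] are therefore covered when their immigrant density is positive and their decay functions have an integrable majorant.

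A *partition* $\mathcal P=\{A_1,\dots,A_K\}$ consists of finitely many measurable cells of positive measure. Null sets are ignored, and $A(x)$ is the cell containing $x$. The *binned process* records the pairs $(t_\ell,A(M_\ell))$, and $\mathcal G_t$ is its history strictly before $t$. With respect to this history it has intensity (see Chapter II of [3])

$$\hat\lambda(t,y)=\mathbb E\Big[\frac1{\mu(A_i)}\int_{A_i}\lambda(t,\cdot)\,d\mu\;\Big|\;\mathcal G_t\Big],\qquad y\in A_i .$$

A *linear Hawkes model* $\theta$ on $\mathcal P$ has intensity

$$\lambda_\theta(t,y)=b_i+\sum_{j=1}^K\ \sum_{\ell:\,t_\ell<t,\ M_\ell\in A_j}h_{ij}(t-t_\ell),\qquad y\in A_i, \tag{2}$$

where $b_i\ge0$ and the $h_{ij}$ are finite, non-negative and locally integrable. Its branching matrix has entries $\mu(A_i)\int_0^\infty h_{ij}$. The *representation* $\tilde\theta$ takes $b_i$ to be the average of $b$ over $A_i$, and $h_{ij}(s)$ to be the average of $h(s,x,y)$ over $x\in A_j$, $y\in A_i$. When $h(s,x,y)=g(s)k(x,y)$, this gives $h_{ij}=\alpha_{ij}g$ with exactly the parameters of [6].

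Let $d(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta$, with $d(0,\beta)=\beta$. This function is jointly convex and homogeneous of degree one, hence subadditive over sums and integrals. It satisfies

$$\frac{(\alpha-\beta)^2}{2\max(\alpha,\beta)}\le d(\alpha,\beta)\le\frac{(\alpha-\beta)^2}{\beta}. \tag{3}$$

By the likelihood formula for point processes (Proposition 7.3.III of [5]), the relative entropy on $[0,T]$ of the binned process with respect to the model $\theta$ is

$$\mathrm{KL}_T(\mathcal P,\theta)=\int_0^TD(t)\,dt,\qquad D(t)=\mathbb E\int_{\mathcal M}d\big(\hat\lambda(t,y),\lambda_\theta(t,y)\big)\,d\mu(y). \tag{4}$$

## 3 Results

We begin with the separable case, where the question is elementary. We then treat the whole class $\mathcal C(B,g)$ and show that the resulting bound is optimal.

### 3.1 The special case of mark-separable processes

**Example 1.** Let $N\in\mathcal C(B,g)$ have constant $b$ and $h(s,x,y)=g(s)\xi(x)$. Divide $[0,B]$ into $K$ equal intervals and take their preimages under $\xi$ as cells. Then

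$$\mathbb E|\lambda(t,y)-\lambda_{\tilde\theta}(t,y)|\le \frac BK\,\mathbb E\sum_{\ell:t_\ell<t}g(t-t_\ell)\le\frac{B^2}K .$$

The mark space plays no role here because a mark acts through a single number. In a non-separable process it acts through the whole function $h(\cdot,x,\cdot)$. These functions cannot in general be sorted into boundedly many groups of small diameter.

### 3.2 Non-separable processes

**Theorem 3.1 (Existence).** *Let $N\in\mathcal C(B,g)$ and let $\mathcal Q$ be any partition. There are successively finer partitions $\mathcal P_0,\mathcal P_1,\dots$, all refining $\mathcal Q$, such that $|\mathcal P_n|\le3B^32^n|\mathcal Q|$ and*

$$\sum_{n=0}^\infty\ \sup_{T>0}\frac{\mathrm{KL}_T(\mathcal P_n,\tilde\theta)}T\le4B^3e^B .$$

*For every $n$, the branching matrix of the representation on $\mathcal P_n$ has spectral radius at most $1-1/(2B^2)$.*

*Proof Sketch.* Reveal the whole genealogy and every mark but one. The likelihood of the remaining mark is bounded, so it is a mixture of indicator functions. What the history says about that mark is therefore worth, on average, at most a constant times the best single split of its cell into two. If such splits are valuable, we make them. Each round increases a bounded entropy functional, so the gains are summable. See Appendix A. ∎

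Choosing the best of the first $\lfloor 4B^3e^B/\epsilon\rfloor+1$ partitions gives the following.

**Corollary 3.2.** *For $N\in\mathcal C(B,g)$ and $\epsilon>0$, every partition $\mathcal Q$ has a refinement $\mathcal P$ with at most $3B^3\,2^{4B^3e^B/\epsilon}|\mathcal Q|$ cells whose representation is subcritical and satisfies $\mathrm{KL}_T(\mathcal P,\tilde\theta)\le\epsilon T$ for all $T$.*

On this partition, no model of the binned data has an expected log-likelihood exceeding that of the representation by more than $\epsilon$ per unit time. By Pinsker's inequality, the representation also gives the probability of any event concerning the binned data on $[0,T]$ to within $\sqrt{\epsilon T/2}$. The partition $\mathcal Q$ allows any categories of interest to be retained.

### 3.3 Optimality

Let $p$ be a large integer, and put $n=2^{p-1}$, $a=p^{-8}$ and $\sigma=p^{-2}$. A mark is a pair $x=(z,v)$. Its *address* is $z\in\{\pm1\}^p$, and its *preferences* form a function $v:\{\pm1\}^p\to\{\pm1\}$ with $v(-\zeta)=-v(\zeta)$. The mark space is thus a discrete cube of dimension $n+p$, and we take $\mu$ uniform. Let $N_p$ be the process with $b=1$ and $h(s,x,x')=g(s)k(x,x')$, where

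$$k(x,x')=\frac12+az_1+\sigma\sum_{m=1}^{p-1}z_{m+1}z'_m+\frac18v(z'). \tag{5}$$

For large $p$ we have $1/4\le k\le3/4$. Hence $\mathbb E\lambda\le4$ and $N_p\in\mathcal C(4,g)$.

**Theorem 3.3 (Optimality).** *For every probability density $g$ there are positive constants $c$, $L$ and $p_0$ with the following property. If $p\ge p_0$, then for the process $N_p$, every partition $\mathcal P$ with at most $e^{n/16}$ cells and every linear Hawkes model $\theta$ on $\mathcal P$ satisfy*

$$\mathrm{KL}_T(\mathcal P,\theta)\ge\frac{c\,(T-L)}n\qquad\text{for all }T\ge L .$$

*Proof Sketch.* In a linear model, a new event changes the intensity by an amount that does not depend on the past. In the binned process the change includes a posterior covariance, which is much larger after a recent event than after a long silence. A good partition must make this covariance small. The term $az_1$ then forces it to reveal $z_1$, and the sum in (5) forces it to reveal $z_2,\dots,z_p$ in turn. Once addresses are visible, an event at address $\zeta$ is informative about the preferences $v(\zeta)$ of earlier events. With $e^{n/16}$ cells most of these preferences remain hidden, and each costs order $n^{-2}$. See Appendix B. ∎

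Apply Theorem 3.1 with $\mathcal Q=\{\mathcal M\}$, and Theorem 3.3 with the least $p$ for which $n\ge16\log K$. This determines the rate.

**Corollary 3.4.** *For every probability density $g$ and every $B\ge4$ there are $c=c(g)>0$ and $C=C(B)$ such that, for all sufficiently large $K$,*

$$\frac c{\log K}\le\sup_{N\in\mathcal C(B,g)}\ \inf_{|\mathcal P|\le K}\ \inf_\theta\ \limsup_{T\to\infty}\frac{\mathrm{KL}_T(\mathcal P,\theta)}T\le\frac C{\log K}.$$

The same processes separate approximation in law from pathwise approximation. The following is proved in Appendix C.

**Proposition 3.5.** *In the setting of Theorem 3.3, the following hold with constants depending only on $g$.*

1. *The partition by address has $2n$ cells and satisfies $\mathrm{KL}_T(\mathcal P,\tilde\theta)\le CT/n$.*
2. *Every partition with at most $e^{n/16}$ cells and every $\theta$ satisfy $\mathbb E\|\lambda-\lambda_\theta\|_{L^1([0,T]\times\mathcal M)}\ge c(T-L)$.*

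For $N_p$, then, the best entropy rate stays of order $1/n$ while the number of cells grows from $2n$ to $e^{n/16}$. The pathwise error per unit time stays bounded away from zero throughout this range. In particular, Theorem 3.1 cannot be obtained from a uniform bound in the $L^1$ criterion of [6], because there is none.

## 4 Conclusion

Under A1–A3, a marked Hawkes process can be binned so that it is a multivariate Hawkes process up to relative entropy $\epsilon$ per unit time. The number of components needed in the worst case is $\exp(\Theta(1/\epsilon))$.

Two questions remain. Our partition is built from the true kernel, and we have not considered learning it from data. The construction is a binary decision tree, which suggests a recursive estimator. Also, the constant in Theorem 3.1 is exponential in $B$, and we do not know whether this is necessary.

## Appendix A: Proof of Theorem 3.1

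For a set $S$ of positive measure, let $h_S(s,y)$ be the average of $h(s,x,y)$ over $x\in S$. For non-negative functions of $(s,y)$, write $I(f,f')=\iint d(f,f')\,ds\,d\mu(y)$. Define the *splitting gain*

$$\gamma(\mathcal P)=\sum_{A\in\mathcal P}\ \sup_{S\subset A}\ \mu(S)\,I(h_S,h_A).$$

**Lemma A.1.** *For $N\in\mathcal C(B,g)$ and any partition, $\mathrm{KL}_T(\mathcal P,\tilde\theta)\le2B^2e^B\,T\,\gamma(\mathcal P)$.*

*Proof.* Apply subadditivity of $d$, first to the averages over $y$ in each cell and then to the terms of (1). The background terms contribute zero, so

$$D(t)\le\mathbb E\sum_{\ell:t_\ell<t}\int d\Big(\mathbb E[h(t-t_\ell,M_\ell,y)\mid\mathcal G_t],\ h_{A(M_\ell)}(t-t_\ell,y)\Big)\,d\mu(y). \tag{6}$$

Construct $N$ together with its genealogy, and fix $\ell$. Let $\mathcal F_\ell$ be generated by the first $\ell-1$ events, the time $t_\ell$, and the identity of the parent of event $\ell$, if it has one.

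Given $\mathcal F_\ell$, the mark $M_\ell$ has a density $q_\ell$. For an immigrant it is proportional to $b$. For a child born at lag $s$ to a parent with mark $x$, it is proportional to $h(s,x,\cdot)$. Thus $q_\ell\le Q_\ell$, where in these two cases

$$Q_\ell=\frac B{\int b\,d\mu}\qquad\text{and}\qquad Q_\ell=\frac{Bg(s)}{\int h(s,x,\cdot)\,d\mu}.$$

Each denominator is the rate at which the corresponding events occur. Compensation and A3 therefore give

$$\mathbb E\sum_{\ell:t_\ell<T}Q_\ell\le BT+B\,\mathbb E\,\#\{\ell:t_\ell<T\}\le2B^2T. \tag{7}$$

Let $O_\ell$ be the configuration of lags and marks of all children of event $\ell$, including those born after $T$. Let $\mathbb Q$ be the Poisson law with intensity $Bg(s)\,ds\,d\mu(y)$. Given $\mathcal F_\ell$, the pair $(M_\ell,O_\ell)$ has density

$$W(x,O)=q_\ell(x)\,\exp\Big(B-\iint h(s,x,y)\,ds\,d\mu(y)\Big)\prod_{(s,y)\in O}\frac{h(s,x,y)}{Bg(s)}$$

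with respect to $\mu\otimes\mathbb Q$. By A2, $W\le e^BQ_\ell$.

The rest of the process consists of later immigrants, later children of the first $\ell-1$ events, and all descendants of these and of $O_\ell$. By the branching property, its law given $(\mathcal F_\ell,M_\ell,O_\ell)$ does not involve $M_\ell$. Let $\mathcal Z_\ell$ be generated by this remainder, $\mathcal F_\ell$, $O_\ell$ and $A(M_\ell)$. Given $\mathcal Z_\ell$, the density of $M_\ell$ is then proportional to $W(\cdot,O_\ell)$ on $A(M_\ell)$. Write $u_\ell(s,y)$ for the corresponding conditional mean of $h(s,M_\ell,y)$.

The $\sigma$-field $\mathcal Z_\ell$ contains every $\mathcal G_t$ and does not depend on $t$. Applying Jensen's inequality in (6) and integrating over $t$, we obtain

$$\mathrm{KL}_T(\mathcal P,\tilde\theta)\le\mathbb E\sum_{\ell:t_\ell<T}I(u_\ell,h_{A(M_\ell)}). \tag{8}$$

By homogeneity,

$$\mathbb E\big[I(u_\ell,h_{A(M_\ell)})\mid\mathcal F_\ell\big]=\int\sum_{A\in\mathcal P}I\Big(\int_AW(x,O)h(\cdot,x,\cdot)\,d\mu(x),\ h_A\int_AW(x,O)\,d\mu(x)\Big)\,d\mathbb Q(O).$$

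On $A$, write $W(\cdot,O)=\int_0^{e^BQ_\ell}\mathbf 1_{S_w}\,dw$ with $S_w=\{x\in A:W(x,O)>w\}$. By subadditivity, the term for $A$ is at most

$$\int_0^{e^BQ_\ell}\mu(S_w)\,I(h_{S_w},h_A)\,dw .$$

The conditional expectation is therefore at most $e^BQ_\ell\,\gamma(\mathcal P)$. Since $\{t_\ell<T\}\in\mathcal F_\ell$, the lemma follows from (7) and (8). ∎

We now construct the partitions. By the cluster representation, $\mathbb E\lambda(t,y)$ increases with $t$ to a limit $\bar\lambda(y)\in[1/B,B]$. Put $\kappa(x,y)=\int h(s,x,y)\,ds\le B$. Monotone convergence gives

$$\bar\lambda(y)=b(y)+\int\bar\lambda(x)\kappa(x,y)\,d\mu(x). \tag{9}$$

Obtain $\mathcal P_0$ by cutting each cell of $\mathcal Q$ into at most $\lceil2B^3\rceil\le3B^3$ sets on which $\bar\lambda$ varies by at most $1/(2B^2)$. Obtain $\mathcal P_{n+1}$ by splitting each $A\in\mathcal P_n$ into $S$ and $A\setminus S$, where $S$ attains at least half of the supremum in the definition of $\gamma$. Cells with supremum zero are left whole.

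Consider the functional

$$\Phi(\mathcal P)=\sum_{A\in\mathcal P}\mu(A)\,I(h_A,Bg).$$

Since $0\le d(\alpha,\beta)\le\beta$ for $\alpha\le\beta$, we have $0\le\Phi\le B$. The function $h_A$ is the weighted mean of $h_S$ and $h_{A\setminus S}$, so expanding the logarithms shows that splitting $A$ increases $\Phi$ by exactly

$$\mu(S)\,I(h_S,h_A)+\mu(A\setminus S)\,I(h_{A\setminus S},h_A).$$

In particular the suprema are finite, and $\Phi(\mathcal P_{n+1})-\Phi(\mathcal P_n)\ge\gamma(\mathcal P_n)/2$. Hence $\sum_n\gamma(\mathcal P_n)\le2B$, and Lemma A.1 gives the entropy bound.

Finally, let $\{A_j\}$ be any refinement of $\mathcal P_0$, and let $\bar\lambda_j$ be the average of $\bar\lambda$ over $A_j$. By (9) and A1,

$$\sum_j\bar\lambda_j\int_{A_j}\kappa(x,y)\,d\mu(x)\le\bar\lambda(y)-b(y)+\frac1{2B}\le\Big(1-\frac1{2B^2}\Big)\bar\lambda(y).$$

Integrate over $y\in A_i$. This shows that the branching matrix maps the positive vector $(\mu(A_j)\bar\lambda_j)_j$ to at most $1-1/(2B^2)$ times itself, which bounds its spectral radius. ∎

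## Appendix B: Proof of Theorem 3.3

Throughout, $c$ and $C$ are positive constants that depend only on $g$ and may change from line to line, and $p$ is large in terms of $g$. Fix $\mathcal P=\{A_j\}$ and $\theta$. Let $\Pi$ denote averaging over cells, let $\Pi^\perp f=f-\Pi f$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm or the associated operator norm.

Write $k(x,y)=\xi(x)+k_0(x,y)$, where $\xi=\frac12+az_1$. The kernel $k_0$ integrates to zero in each variable, so $\xi(x)$ is the mean number of children of an event with mark $x$. Let $\mathcal Kf(x)=\int k(x,y)f(y)\,d\mu(y)$. The operator with kernel $k_0$ is $\mathcal K_0=\sigma\mathcal S+\mathcal V/8$, where $\mathcal S$ and $\mathcal V$ have kernels $\sum_mz_{m+1}z_m'$ and $v(z')$.

The functions $z_m$ are orthonormal, as are the $n$ functions $v(\zeta)$ with $\zeta_1=1$. It follows that

$$\mathcal Sz_m=z_{m+1}\ \ (m<p),\qquad\|\mathcal S\|\le1,\qquad\|\mathcal V\|\le n^{-1/2},\qquad\|\mathcal K_0\|\le2\sigma .$$

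For a nonempty union of cells $S$, a superscript $S$ denotes the average over $y\in S$. Thus $k^S=\mathcal K\mathbf 1_S/\mu(S)$. Put $V(S)=\|\Pi^\perp k^S\|^2$, and let $D_S(t)$ be the part of $D(t)$ in (4) that comes from $y\in S$.

**Lemma B.1.** *There is $L=L(g)$ such that, for all $t\ge L$ and every nonempty union of cells $S$,*

$$V(S)\le C\,\eta_S+C\,\frac{\sqrt{D_S(t)}}{\mu(S)},$$

*where $\eta_{\mathcal M}=a^2\sigma$ and $\eta_S=a$ otherwise.*

*Proof.* **Step 1: two kinds of history.** Choose $\Gamma\ge2$ so that

$$U=\{s\in(0,\Gamma):1/\Gamma\le g(s)\le\Gamma\}$$

has positive Lebesgue measure $|U|$. By continuity of translation in $L^1$, there is a set $J\subset(0,1)$ of positive measure on which $g$ is bounded, and such that $|U\cap(U-\tau)|\ge|U|/2$ for $\tau\in J$. Put $\delta=1/(100\Gamma^3)$, and choose $L\ge\Gamma$ with $8\int_{L-1}^\infty g\le\delta/2$.

Fix $t\ge L$ and $\tau\in J$. Put $u=t-\tau$ and $g_\ell=g(u-t_\ell)+g(t-t_\ell)$. Call an event *old* if it precedes $t-L$. Define two events, both determined by the event times before $t$.

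- $F_0$: there is no event in $[t-L,t)$, and $\sum_{\rm old}g_\ell\le\delta$.
- $F_1$: there is exactly one event $(t_*,M_*)$ in $[t-L,t)$, both $u-t_*$ and $t-t_*$ lie in $U$, and $\sum_{\rm old}g_\ell\le\delta$.

The number of clusters meeting $[t-L,t)$ is Poisson with mean at most $4L$. Conditioning this number to be zero leaves a Poisson process of clusters whose mean event rate is still at most $4$. The conditional mean of $\sum_{\rm old}g_\ell$ is then at most $\delta/2$. Markov's inequality gives $\mathbb P(F_0)\ge e^{-4L}/2$.

Adding one childless immigrant at an admissible time turns $F_0$ into $F_1$. The Mecke formula (Theorem 4.1 of [13]) therefore gives $\mathbb P(F_1)\ge e^{-1}(|U|/2)\,\mathbb P(F_0)$. Both probabilities are at least $c$. Write $\mathbb E_i$ for expectation given $F_i$.

**Step 2: marks are nearly uniform given the times.** Condition on the times and genealogy before $t$. The marks of different clusters are independent. Within a cluster of $\nu$ events, their joint density is proportional to

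$$\prod_{\ell\text{ not an immigrant}}k(M_{\mathrm{parent}(\ell)},M_\ell)\ \prod_\ell\exp\Big(-\xi(M_\ell)\int_0^{t-t_\ell}g\Big).$$

If the term $az_1$ were deleted, this would describe a Markov chain on a tree with a uniform root and a doubly stochastic kernel. Every mark would then have law $\mu$. Restoring the term changes each of at most $2\nu$ factors by a ratio between $e^{-4a}$ and $e^{4a}$. Every marginal density therefore lies between $e^{-16a\nu}$ and $e^{16a\nu}$.

Let $0\le c_\ell\le g_\ell$ be weights determined by the times before $t$, and let $\rho$ be the density of the measure $\mathbb E_i\sum_\ell c_\ell\mathbf 1\{M_\ell\in\cdot\}$. Integrating over the time of the immigrant gives

$$\Big\|\rho-\mathbb E_i\sum_\ell c_\ell\Big\|_\infty\le\frac2{\mathbb P(F_i)}\,\mathbb E\big[\nu(e^{16a\nu}-1)\big]\le Ca. \tag{10}$$

Here $\nu$ is the total size of a cluster. It is dominated by the total progeny of a Galton–Watson process with Poisson$(3/4)$ offspring, which has a finite exponential moment.

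Put $X(y)=\lambda(u,y)$ and $Y=\lambda^S(t)$. On $F_i$ both lie in $[1,2\Gamma]$. Let $r_i(y)=\mathbb E_iX(y)$ and $\bar r_i=\int r_i\,d\mu$. Taking $c_\ell=g(u-t_\ell)$ gives $r_i-\bar r_i=\mathcal K_0^*\rho$. Since $\mathcal K_0^*$ annihilates constants, (10) yields

$$\|r_i-\bar r_i\|_\infty\le Ca,\qquad\|r_i-\bar r_i\|\le Ca\sigma. \tag{11}$$

**Step 3: adding an event.** Let $\omega$ be the binned history before $t$, and put

$$\Delta(\omega)=\hat\lambda^S(t)-\lambda_\theta^S(t).$$

On $F_i$ there are no events in $[u,t)$. For a cell $A_j\subset S$, let $\omega^j$ be $\omega$ with an extra event at time $u$ in $A_j$.

Adding $(u,y)$ to the marked history raises $Y$ by $g(\tau)k^S(y)$. It multiplies the likelihood by $X(y)w(y)$, where $w(y)=\exp(-\xi(y)\int_0^\tau g)$. By Bayes' formula, the value of $\hat\lambda^S(t)$ at $\omega^j$ is

$$\frac{\mathbb E\big[\int_{A_j}Xw\,(Y+g(\tau)k^S)\,d\mu\mid\mathcal G_t\big]}{\mathbb E\big[\int_{A_j}Xw\,d\mu\mid\mathcal G_t\big]},$$

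while its value at $\omega$ is $\mathbb E[Y\mid\mathcal G_t]$. By (2), the extra event raises $\lambda^S_\theta(t)$ by a number $H_j$ that does not depend on $\omega$.

Define

$$\pi_i=\frac{\mathbf 1_S\,w}{\mu(S)\,\Pi(r_iw)},\qquad s_j=\frac{\mu(A_j)}{\mu(S)},\qquad R_i=\mathbb E_i\sum_{A_j\subset S}\Big(\int_{A_j}X\pi_i\,d\mu\Big)\big(\Delta(\omega^j)-\Delta(\omega)\big).$$

On each cell $A_j\subset S$, the function $\pi_i$ is a constant multiple of $w$, and $\int_{A_j}r_i\pi_i\,d\mu=s_j$. Substitution gives

$$R_i=\Xi_i+g(\tau)\Psi_i-\sum_{A_j\subset S}s_jH_j, \tag{12}$$

where

$$\Xi_i=\mathbb E_i\operatorname{Cov}\Big(\int X\pi_i\,d\mu,\ Y\ \Big|\ \mathcal G_t\Big),\qquad\Psi_i=\int r_i\pi_ik^S\,d\mu .$$

The last term of (12) is the same for $i=0$ and $i=1$. Hence $R_1-R_0$ does not depend on $\theta$.

**Step 4: comparing the two histories.** Let $\tilde k=\Pi(wk^S)/\Pi w$, which does not depend on $i$. Since $\Pi(w(k^S-\tilde k))=0$,

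$$\Psi_i-\frac1{\mu(S)}\int_S\tilde k\,d\mu=\frac1{\mu(S)}\int_S\frac{(r_i-\bar r_i)\,w\,(k^S-\tilde k)}{\Pi(r_iw)}\,d\mu .$$

By (11) this is $O(a)$. If $S=\mathcal M$, then $k^S=\xi$ and $|k^S-\tilde k|\le2a$, so it is $O(a^2\sigma)$. Thus $|\Psi_1-\Psi_0|\le C\eta_S$.

We turn to $\Xi_i$. Both $w$ and $r_i$ are constant up to a factor $1+O(a)$. Therefore $\bar r_i\pi_i=(1+\psi)\mathbf 1_S/\mu(S)$ with $\|\psi\|_\infty\le Ca$, and

$$\bar r_i\,\mathcal K\pi_i=k^S+\phi,\qquad\|\phi\|_\infty\le Ca .$$

Now $\int X\pi_i\,d\mu$ is a constant plus $\sum_\ell g(u-t_\ell)\,\mathcal K\pi_i(M_\ell)$, so $\phi$ contributes $O(a)$ to $\Xi_i$.

If $S=\mathcal M$, then $\phi=\xi\int\psi\,d\mu+\mathcal K_0\psi$ lies within $Ca\sigma$ of a constant in $L^2(\mu)$. In this case also $|Y-\mathbb E[Y\mid\mathcal G_t]|\le Ca$. The constant does not affect the covariance, and the density $\rho$ in (10) is bounded, so $\phi$ contributes only $O(a^2\sigma)$.

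Put $f=\Pi^\perp k^S$ and $V=V(S)=\|f\|^2$. The event times and the values $\Pi k^S(M_\ell)$ are $\mathcal G_t$-measurable. Consequently $\bar r_i\Xi_i=\Xi_i'+O(\eta_S)$, where

$$\Xi_i'=\mathbb E_i\operatorname{Cov}\Big(\sum_\ell g(u-t_\ell)f(M_\ell),\ \sum_\ell g(t-t_\ell)f(M_\ell)\ \Big|\ \mathcal G_t\Big).$$

By the Cauchy–Schwarz inequality and (10), for large $p$,

$$\mathbb E_i\Big(\sum_{\rm old}g_\ell|f(M_\ell)|\Big)^2\le\delta(\delta+Ca)V\le2\delta^2V,\qquad\mathbb E_1f(M_*)^2\le2V. \tag{13}$$

On $F_1$, the event at $t_*$ is the last one before $t$. Given all times and all other marks before $t$, the density of $M_*$ is proportional to $\lambda(t_*,x)\exp(-\xi(x)\int_0^{t-t_*}g)$. The two factors vary with $x$ by ratios of at most $3$ and $2$. Hence

$$\text{the conditional density of }M_*\text{ is at least }1/6. \tag{14}$$

A conditional variance is a minimal mean square error, and extra conditioning lowers its mean. It follows that $\mathbb E_1\operatorname{Var}(f(M_*)\mid\mathcal G_t)\ge V/6$. Separating $M_*$ from the old events and using (13), we find

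$$\Xi_1'\ge\Big(\frac1{6\Gamma^2}-4\Gamma\delta-2\delta^2\Big)V\ge\frac V{8\Gamma^2},\qquad|\Xi_0'|\le2\delta^2V .$$

Since $1\le\bar r_i\le2\Gamma$ and $g$ is bounded on $J$, equation (12) gives

$$R_1-R_0\ge\frac V{17\Gamma^3}-C\eta_S\qquad\text{for every }\tau\in J. \tag{15}$$

**Step 5: from residuals to entropy.** Write $d(\omega)=d(\hat\lambda^S(t),\lambda_\theta^S(t))$. Convexity gives $D_S(t)\ge\mu(S)\,\mathbb E\,d(\omega)$. Put

$$G_i(\tau)=\mathbb E_i\Big[d(\omega)+\sum_{A_j\subset S}s_j\,d(\omega^j)\Big].$$

On $F_i$, the value of $\hat\lambda^S(t)$ is at most $C$ at both $\omega$ and $\omega^j$. By (3), $|\Delta|\le C(\sqrt d+d)$ at these histories. Since $\int_{A_j}X\pi_i\,d\mu\le Cs_j$, we obtain

$$|R_i|\le C\big(\sqrt{G_i}+G_i\big). \tag{16}$$

Step 1 gives $\mathbb E_i\,d(\omega)\le C\,\mathbb E\,d(\omega)$. Decomposing a history according to its last event gives

$$\mathbb E\,d(\omega)\ge\int_J\mathbb P(F_i)\,\mathbb E_i\Big[\sum_{A_j\subset S}d(\omega^j)\int_{A_j}Xw\,d\mu\Big]d\tau .$$

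As $Xw\ge e^{-1}$, these two bounds imply

$$\int_JG_i(\tau)\,d\tau\le\frac{C\,\mathbb E\,d(\omega)}{\mu(S)}\le\frac{C\,D_S(t)}{\mu(S)^2}. \tag{17}$$

Suppose that $V$ exceeds a sufficiently large multiple of $\eta_S$. Then (15), (16) and $V\le1$ give $G_0+G_1\ge cV^2$ on $J$. By (17), $D_S(t)\ge c\,\mu(S)^2V^2$. This proves the lemma. ∎

We also need the standard level-one inequality (see Chapter 5 of [15]).

**Lemma B.2.** *If $\mathbf v$ is uniform on $\{\pm1\}^n$ and $E$ is an event of positive probability, then $|\mathbb E[\mathbf v\mid E]|^2\le2\log(1/\mathbb P(E))$.*

*Proof.* Let $\mathbf m=\mathbb E[\mathbf v\mid E]$. Jensen's inequality gives

$$e^{|\mathbf m|^2}\le\mathbb E\big[e^{\langle\mathbf m,\mathbf v\rangle}\mid E\big]\le e^{|\mathbf m|^2/2}/\mathbb P(E).\qquad∎$$

Apply this to each cell. If $|\mathcal P|\le e^{n/16}$, then

$$\sum_{\zeta:\zeta_1=1}\|\Pi v(\zeta)\|^2\le2\sum_j\mu(A_j)\log\frac1{\mu(A_j)}\le2\log|\mathcal P|\le\frac n8. \tag{18}$$

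*Proof of Theorem 3.3.* Fix $t\ge L$. It suffices to show that $D(t)\ge c/n$, so we may assume that $D(t)\le1/n$.

We first show that the partition nearly determines the address. Put $\epsilon_m=\|\Pi^\perp z_m\|$. Lemma B.1 with $S=\mathcal M$ gives $a^2\epsilon_1^2\le Ca^2\sigma+Cn^{-1/2}$. Hence $\epsilon_1\le C/p$.

For any union of cells $S$, the same lemma gives

$$\|\Pi^\perp\mathcal K\mathbf 1_S\|^2=\mu(S)^2V(S)\le Ca+Cn^{-1/2}\le Ca .$$

The function $\Pi z_m$ is a convex combination of functions $\mathbf 1_S-\mathbf 1_{\mathcal M\setminus S}$, so $\|\Pi^\perp\mathcal K\Pi z_m\|\le C\sqrt a$. The terms $\xi(x)$ and $v(z')/8$ of the kernel contribute at most $a$ and $n^{-1/2}$ to this norm. Therefore $\sigma\|\Pi^\perp\mathcal S\Pi z_m\|\le C\sqrt a$. Since $z_{m+1}=\mathcal S\Pi z_m+\mathcal S\Pi^\perp z_m$, we get

$$\epsilon_{m+1}\le\epsilon_m+C\sqrt a/\sigma=\epsilon_m+Cp^{-2}.$$

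Thus $\epsilon_m\le C/p$ for all $m\le p$. Let $\hat z_m$ be the sign of $\Pi z_m$, taken to be $1$ at zero. Then

$$\mu(\hat z\ne z)\le\sum_{m=1}^p\epsilon_m^2\le C/p .$$

Now consider the $n$ addresses $\zeta$ with $\zeta_1=1$. Put $S_\zeta=\{\hat z=\zeta\}$ and $E_\zeta=\{z=\zeta\}$. The sets $S_\zeta$ are disjoint unions of cells, $\mu(E_\zeta)=1/(2n)$, and $\sum_\zeta\mu(S_\zeta\triangle E_\zeta)\le C/p$. By Markov's inequality and (18), at least $n/2$ of these addresses satisfy both

$$\mu(S_\zeta\triangle E_\zeta)\le\frac C{pn}\qquad\text{and}\qquad\|\Pi v(\zeta)\|^2\le\frac12 .$$

For each such $\zeta$ we have $\mu(S_\zeta)\ge1/(4n)$. By (5), we also have $k^{S_\zeta}=\frac12+\frac18v(\zeta)+O(1/p)$ uniformly. Hence

$$\sqrt{V(S_\zeta)}\ge\frac1{8\sqrt2}-\frac Cp .$$

For large $p$, Lemma B.1 now gives $D_{S_\zeta}(t)\ge c/n^2$. Summing over these addresses gives $D(t)\ge c/n$. ∎

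## Appendix C: Proof of Proposition 3.5

For the first part, let $A$ be the set of marks with a given address, and let $S\subset A$ have relative measure $q$. The averages of $k(x,x')$ over $x\in S$ and over $x\in A$ differ by $\frac18\mathbb E[v(z')\mid S]$. By (3), the bound $k\ge1/4$ and Lemma B.2,

$$I(h_S,h_A)\le\frac{\log(1/q)}{8n}.$$

Since $q\log(1/q)\le1$, we have $\gamma(\mathcal P)\le1/(8n)$. Lemma A.1 with $B=4$ gives the claim.

For the second part, fix $t\ge L$ and $\tau\in J$. Condition on $F_1$, on all times before $t$, and on all marks before $t$ other than $M_*$. Then

$$\lambda(t,y)-\lambda_\theta(t,y)=g(t-t_*)\big(k(M_*,y)-\varphi(M_*,y)\big)$$

for some function $\varphi$ that is constant on cells in its first variable. By (14),

$$\mathbb E\int|\lambda(t,y)-\lambda_\theta(t,y)|\,d\mu(y)\ge\frac{\mathbb P(F_1)}{6\Gamma}\,\inf_\varphi\|k-\varphi\|_{L^1(\mu\otimes\mu)},$$

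where the infimum is over all such functions.

Let $\Theta(x,x')=(\Pi^\perp v(z'))(x)$. This function is bounded by $2$ and is orthogonal to every such $\varphi$, including the constants. By (5) and (18),

$$2\,\|k-\varphi\|_{L^1(\mu\otimes\mu)}\ge\iint k\,\Theta\,d\mu\,d\mu\ge\frac18\cdot\frac78-\frac4p .$$

The right side is bounded below by a positive constant for large $p$. Integrating over $t\in[L,T]$ completes the proof. ∎

## References

[1] J. Baars, R. J. A. Laeven and M. Mandjes. Spatiotemporal Hawkes processes with a graphon-induced connectivity structure. arXiv:2409.16903, 2024.

[2] E. Bacry and J.-F. Muzy. First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. *IEEE Transactions on Information Theory*, 62, 2016.

[3] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[4] D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *Geometric and Functional Analysis*, 22, 2012.

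[5] D. J. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes*, Volume I. Springer, second edition, 2003.

[6] L. Davis, C. Kresin, B. Baeumer and T. Wang. Multivariate representations of univariate marked Hawkes processes. arXiv:2407.03619, 2024.

[7] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[8] F. Garbe and J. Hladký. A tower lower bound for the degree relaxation of the Regularity Lemma. arXiv:2410.05023, 2024.

[9] B. C. Geiger. Information-theoretic reduction of Markov chains. arXiv:2204.13896, 2022.

[10] W. T. Gowers. Lower bounds of tower type for Szemerédi's uniformity lemma. *Geometric and Functional Analysis*, 7, 1997.

[11] A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. *Biometrika*, 58, 1971.

[12] A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11, 1974.

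[13] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[14] H. Mei and J. Eisner. The neural Hawkes process: a neurally self-modulating multivariate point process. *Advances in Neural Information Processing Systems*, 30, 2017.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 1, 2006.

[17] T. Uda and S. Koyama. Spatio-temporal coarse-grained Hawkes processes. arXiv:2610.01151, 2026.
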